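# When Do Balancing Weights Reproduce Augmentation for Time-to-Event Endpoints? Sharp Remainders and Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-rank test and the marginal hazard ratio can be adjusted for covariates by augmenting the score or by reweighting the arms. Zhang, Chen, Du and Wang (2026) proved that the two adjustments differ by $o_p(n^{-1/2})$ when the number $p$ of covariates is fixed and the at-risk probability is bounded away from zero. We remove both restrictions and determine the size of the difference. Stable balancing weights reproduce augmentation for $p=o(n^{3/4})$ under an eighth-moment condition on the covariates, with no assumption on the outcomes. The exponent is optimal: at $p\asymp n^{3/4}$, no normalized outcome-free weighting reproduces augmentation, even over a finite family of null distributions. For truncated stable weights, with bounded bases and a positive at-risk probability, the exact worst-case order of the score difference is $(\log p)/n+p^2/n^2$. Entropy balancing has the smaller threshold $n^{1/2}$, so the equivalence depends on the balancing objective. Finally, explicit positive weights reproduce leave-one-out augmentation with $o(n/\log n)$ bounded basis functions, and with kernel smoothers of small leverage.

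## 1 Introduction

Baseline covariates can sharpen the comparison of two survival curves in a randomized trial. Entering them in a Cox model changes the estimand, so methods that keep the marginal target are attractive. Their theory is least complete when covariates are numerous, as they are once splines, interactions or site indicators are included.

*Augmentation* regresses each subject's contribution to the score on the covariates (Lu and Tsiatis, 2008; Ye, Shao and Yi, 2024). With many covariates, least squares adjustment acquires a bias governed by the leverages (Lei and Ding, 2021). Corrections for mean outcomes include those of Lu, Yang and Wang (2023), Zhao et al. (2024) and Gu, Liu and Ma (2025). Zhu et al. (2026) carried leave-one-out corrections over to the log-rank test and the hazard ratio.

*Weighting* balances the arms before outcomes are examined. Common choices are stable balancing weights (SBW; Zubizarreta, 2015), entropy balancing (EB; Hainmueller, 2012) and inverse probability weighting (IPW). For a mean, linear calibration equals regression adjustment exactly (Deville and Särndal, 1992). Irish, Zubizarreta and Luedtke (2026) use SBW for a wider range of estimands. The closest work to ours is Zhang et al. (2026), who show that SBW, EB and IPW agree with the augmented log-rank score and Cox root up to $o_p(n^{-1/2})$. They fix $p$, assume a positive at-risk probability at the horizon, and list growing bases as a future direction.

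We prove an expansion of the difference that holds for all nonnegative weights at once, in growing dimension and on the whole time axis. We then prove matching lower bounds, one of which covers every normalized outcome-free weighting. To our knowledge, neither the rate nor the dimension thresholds were previously known for this equivalence.

Section 2 gives the background. Section 3 states the results, Section 4 draws practical consequences, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Background: Augmented Survival Scores

### 2.1 Trial setup and notation

Subject $i=1,\dots,n$ has a stratum $Z_i$, covariates $X_i\in\mathbb R^p$ with $p\ge1$, and potential failure and censoring times $T^*_{ij},C_{ij}$ for $j=0,1$. These records are i.i.d. Their law and $p$ may depend on $n$. The assignment is $A_i\in\{0,1\}$, and the target allocations are fixed numbers $\pi_1=\pi\in(0,1)$ and $\pi_0=1-\pi$. For a horizon $\tau\in(0,\infty]$ we observe
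$$T_i=\min(T^*_{iA_i},C_{iA_i},\tau),\qquad \delta_i=\mathbf 1\{T^*_{iA_i}\le\min(C_{iA_i},\tau)\}.$$
Ties and dependent censoring are allowed.

Arm $j$ has size $n_j$, covariate mean $\bar X_j$ and covariance matrix $\hat\Sigma_{X|j}$, with divisor $n_j$. The pooled mean is $\bar X$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Products and powers of vectors are coordinatewise.

Two quantities determine our rates. The first is the sum of squared leverages,
$$\Lambda_n=\sum_iH_{ii}^2,\qquad H_{ik}=(X_i-\bar X)^\top\Big\{\sum_l(X_l-\bar X)(X_l-\bar X)^\top\Big\}^{-1}(X_k-\bar X).$$
It satisfies $p^2/n\le\Lambda_n\le p$. The second is
$$L_n=1-\log\max(\nu_n,1/n),\qquad \nu_n=\max_j\Pr\{\min(T^*_{ij},C_{ij})\ge\tau\}.$$
Always $L_n\le1+\log n$. Under the positivity assumption of Zhang et al. (2026), $L_n$ is bounded.

### 2.2 Augmentation

For a log hazard ratio $\vartheta$, define the risk-set averaging matrix and the treated share of the risk set by
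$$M_{ik}=\frac{e^{\vartheta A_k}\mathbf 1(T_k\ge T_i)}{\sum_le^{\vartheta A_l}\mathbf 1(T_l\ge T_i)},\qquad R_i=(MA)_i.$$
The Cox score is $\hat U_{\rm unadj}(\vartheta)=n^{-1}\sum_i\delta_i(A_i-R_i)$, with root $\hat\theta_{\rm unadj}$. A score written without an argument is the log-rank score, at $\vartheta=0$. The usual variance estimate is $\hat\sigma^2_{\rm unadj}=n^{-1}\sum_i\delta_iR_i(1-R_i)$, also at $\vartheta=0$.

The derived outcome, with its sign reversed in the control arm, is
$$\hat O_k(\vartheta)=\delta_k(A_k-R_k)-\sum_i\delta_iM_{ik}(A_k-R_i).$$
Augmentation adds, for each arm, $(n_j/n)(\bar X-\bar X_j)^\top$ times the within-arm least squares slope of $\hat O$ on $X$. The total correction is
$$\mathcal A_n(\vartheta)=n^{-1}\ell^\top\hat O(\vartheta),\qquad \ell_i=(X_i-\bar X_j)^\top\hat\Sigma_{X|j}^{-1}(\bar X-\bar X_j)\quad\text{for }A_i=j.$$
As in Zhang et al. (2026), $\hat U_{\rm aug}=\hat U_{\rm unadj}+\mathcal A_n(0)$, and $\hat\theta_{\rm aug}$ solves $\hat U_{\rm unadj}(\vartheta)+\mathcal A_n(\hat\theta_{\rm unadj})=0$.

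## 3 Balancing Weights and Their Distance from Augmentation

### 3.1 Weights and the weighted score

For weights $h_i\ge0$, let
$$\hat U_h(\vartheta)=\frac1n\sum_ih_i\delta_i(A_i-R_i^{(h)}),\qquad R^{(h)}_i=\frac{\{M(hA)\}_i}{(Mh)_i},$$
with root $\hat\theta_h$. If $(Mh)_i=0$, then $h_i=0$ and we set $R^{(h)}_i=R_i$. We write
$$h=1+\xi,\qquad \xi=\ell+\rho.$$

*Calibration weights* minimize $\sum_i\phi(h_i)$ over $h\ge0$, subject to $\sum_{A_i=j}h_i=n_j$ and $\sum_{A_i=j}h_iX_i=n_j\bar X$. We take $\phi$ convex, three times continuously differentiable near 1, and scaled so that $\phi''(1)=1$. SBW has $\phi(x)=(x-1)^2/2$, and EB has $\phi(x)=x\log x$.

*Truncated SBW* is $h_i=\max(1+\ell_i,0)$. It equals SBW whenever $1+\ell\ge0$.

*IPW* uses $h_i=A_i\pi/\hat e_i+(1-A_i)(1-\pi)/(1-\hat e_i)$. Here $\hat e_i$ is the maximum likelihood fit of the logistic model with covariates $X_i-\bar X$ and fixed intercept $\operatorname{logit}\pi$.

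### 3.2 Conditions and examples

**Condition 1 (Randomization).** There are finitely many strata, with fixed positive probabilities. Given $Z_1,\dots,Z_n$, the assignment vector is independent of the records. The treated fraction in each stratum satisfies $n_{z1}/n_z-\pi=O_p(n^{-1/2})$. The pooled sample covariance matrix is nonsingular with probability tending to one.

This covers simple, stratified simple and stratified permuted-block randomization. The strata need not be included in $X$.

**Condition 2 (Comparable arms).** $1/\gamma_n=O_p(1)$, where $\gamma_n$ is the minimum of $\sum_{A_i=j}f(X_i)^2/\sum_if(X_i)^2$ over $j$ and nonzero affine functions $f$.

The next condition is used to express rates in terms of $p$ and to keep the SBW constraint $h\ge0$ inactive. Let $W_i=\operatorname{Var}(X_i)^{-1/2}(X_i-\mathbb EX_i)$.

**Condition 3 (Covariate moments).** For a constant $\kappa$, one of the following holds.

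- (a) $\|W_i\|^2\le\kappa p$ almost surely, and $p\log n=o(n)$.
- (b) $\mathbb E(u^\top W_i)^8\le\kappa$ for all unit vectors $u$, and $p=o(n^{3/4})$.

**Proposition 4 (Examples).** Assume Condition 1.

- (i) If $\Lambda_n=o_p(1)$, Condition 2 holds. With probability tending to one, calibration and IPW weights exist and SBW has $\rho=0$. All these weights satisfy $\|\rho\|^2=O_p(\Lambda_n)$.
- (ii) Under Condition 2, truncated SBW satisfies $\|\rho\|_1+\|\rho\|^2=O_p(\Lambda_n)$.
- (iii) Condition 3 implies Condition 2 and $\Lambda_n=O_p(p^2/n)$. Under Condition 3(b), SBW has $\rho=0$ with probability tending to one.

For a fixed covariate law with finite nonsingular variance, $\Lambda_n\le p\max_iH_{ii}=o_p(1)$. Part (i) therefore removes the feasibility, local regularity and bounded-support assumptions that Zhang et al. (2026) use for EB and IPW.

### 3.3 The weighted and augmented log-rank scores

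We begin with a bound that involves no probability model.

**Proposition 5 (Finite-sample bound).** For every data set, every $h\ge0$ and every $\vartheta$,
$$\big|\hat U_h(\vartheta)-\hat U_{\rm unadj}(\vartheta)-n^{-1}\xi^\top\hat O(\vartheta)\big|\le2e^{|\vartheta|}\|\xi\|^2/n,\qquad \|\hat O(\vartheta)\|\le3e^{|\vartheta|/2}\sqrt n.$$
In particular, whenever $\ell$ is defined, $|\hat U_h-\hat U_{\rm aug}|\le2\|\xi\|^2/n+3\|\rho\|/\sqrt n$.

The balancing-regular weights of Zhang et al. (2026) are those with $\|\xi\|=O_p(1)$ and $\|\rho\|=o_p(1)$. Proposition 5 thus gives their log-rank theorem without positivity. Since $\|\ell\|^2$ grows like $p$, this bound stops at $p=o(\sqrt n)$. The main theorem shows that the actual remainder is much smaller. Put
$$r_n=\frac{\min\{p,\;L_n\log(ep)\}+\Lambda_n}{n}.$$

**Theorem 6 (Equivalence in growing dimension).** Assume Conditions 1 and 2, and fix $B<\infty$. Uniformly over $|\vartheta|\le B$ and all $h\ge0$,
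$$\hat U_h(\vartheta)=\hat U_{\rm unadj}(\vartheta)+\mathcal A_n(\vartheta)+\frac{\rho^\top\hat O(\vartheta)}n+O_p\Big(r_n+\frac{\|\rho\|^2}n\Big).\tag{1}$$
The last two terms together are $O_p(a_n)$, where
$$a_n=r_n+n^{-1}\|\rho\|^2+n^{-1}\min\{\sqrt n\|\rho\|,\;L_n\|\rho\|_1\}.$$
In particular, the following rates hold.

| Weights | Assumption besides Condition 1 | $\hat U_h-\hat U_{\rm aug}$ |
|---|---|---|
| SBW | fixed covariate law with finite variance | $O_p(1/n)$ |
| SBW | Condition 3(b) | $O_p\{L_n\log(ep)/n+p^2/n^2\}=o_p(n^{-1/2})$ |
| Truncated SBW | Condition 3(a) | $O_p[L_n\{\log(ep)/n+p^2/n^2\}]$ |
| EB, other calibration, IPW | $\Lambda_n=o_p(1)$ | $O_p(\sqrt{\Lambda_n/n})=o_p(n^{-1/2})$ |

Uniformity means that the error is at most the displayed rate times a tight random variable that does not depend on $h$ or $\vartheta$. Under Condition 3, the last row gives $O_p(p/n)$ for $p=o(\sqrt n)$.

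The gain over Proposition 5 comes from splitting $\ell$ into two parts. One is randomization noise. It has squared norm of order $p$, but bounded variance in every direction, and risk-set averaging reduces its effect to logarithmic factors. The other part has squared norm of order at most $\Lambda_n$.

### 3.4 Extension to the marginal hazard ratio

**Theorem 7 (Cox roots).** Assume Conditions 1 and 2, $\hat\theta_{\rm unadj}=O_p(1)$, $\hat\sigma_{\rm unadj}^{-2}=O_p(1)$ and $a_n=o_p(1)$. Then both adjusted roots exist with probability tending to one, and
$$\hat\theta_h-\hat\theta_{\rm aug}=O_p(a_n).$$
Every rate in the table therefore holds for the roots.

### 3.5 Sharpness

Call weights *outcome-free* if they are functions of $(A_i,X_i)_{i\le n}$ and independent random numbers.

**Theorem 8 (Lower bounds).** Consider simple randomization with any $\pi\in(0,1)$. For each $p$ there is a family $\mathcal P_p$ of laws, of cardinality not depending on $p$, for which (a) and (b) hold. Its members share a covariate law satisfying both moment bounds in Condition 3. Each has equal failure-time distributions in the two arms, independent censoring within arms, and $\nu_n\ge1/2$.

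**(a) All outcome-free weights.** Let $p/\sqrt n\to\infty$ and $p\log n=o(n)$. There is $c=c(\pi)>0$ such that all outcome-free nonnegative weights with $\Pr(n^{-1}\sum_ih_i\le2)\to1$ satisfy
$$\liminf_n\max_{\mathcal P_p}\Pr\big(|\hat U_h-\hat U_{\rm aug}|\ge cp^2/n^2\big)\ge\tfrac16,$$
$$\liminf_n\max_{\mathcal P_p}\Pr\big(|\hat\theta_h-\hat\theta_{\rm aug}|\ge cp^2/n^2\big)\ge\tfrac14.$$
A missing or nonunique root counts as an infinite difference.

**(b) Dependence on the objective.** Let $p\to\infty$ and $p=O(\sqrt n)$. Under one member of $\mathcal P_p$, calibration weights satisfy
$$\hat U_h-\hat U_{\rm aug}=-\tfrac14\phi'''(1)(1-\pi)^2\,p/n+o_p(p/n).$$

**(c) The logarithm.** Let $p\le n^{1/4}$. There is a further law, satisfying Condition 3(a) and $\nu_n=1$, under which SBW satisfies
$$n(\hat U_h-\hat U_{\rm aug})=-c'\log p+O_p(1),\qquad c'=c'(\pi)>0.$$

Part (a) shows that first-order equivalence fails at $p\asymp n^{3/4}$, however the weights are designed. Since $\phi'''(1)=-1$ for EB, part (b) shows that EB fails already at $p\asymp\sqrt n$.

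Now take laws with at most $p$ covariates, $p\to\infty$, that satisfy Condition 3(a) and have $\nu_n$ bounded below. Parts (a) and (c) match Theorem 6. Over this class, the worst-case order of $\hat U_h-\hat U_{\rm aug}$ for truncated SBW is exactly
$$\frac{\log p}{n}+\frac{p^2}{n^2}.$$

### 3.6 Leave-one-out and kernel augmentation

The term $\Lambda_n/n$ disappears for pooled leave-one-out augmentation. Let $Q$ be a symmetric matrix with $0\preceq Q\preceq I$, computed from the covariates equivariantly under relabeling of subjects. Examples are $H$ and a kernel ridge smoother. Define
$$\ell^\circ_i=-\frac{A_i-\pi}{\pi(1-\pi)}\sum_{k\ne i}Q_{ik}(A_k-\pi).$$
Define $\hat U_{\rm loo}$ and $\hat\theta_{\rm loo}$ as in Section 2.2, with $\ell^\circ$ replacing $\ell$. For $Q=H$, $\hat U_{\rm loo}$ is the partial leave-one-out score of Zhu et al. (2026, equation (5)).

**Theorem 9.** Assume Condition 1, $\max_iQ_{ii}\log n=o_p(1)$, and $\operatorname{tr}Q^2\le d$ for a deterministic $d=d_n\in[1,n]$. The outcome-free weights $h=1+\ell^\circ$ are positive with probability tending to one, and
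$$\hat U_h-\hat U_{\rm loo}=O_p\{L_n\log(ed)/n\}=o_p(n^{-1/2}).$$
The same holds for $\hat\theta_h-\hat\theta_{\rm loo}$ if $\hat\theta_{\rm unadj}$ and $\hat\sigma^{-2}_{\rm unadj}$ are $O_p(1)$. For $Q=H$, the hypotheses on $Q$ hold with $d=p$ under Condition 3(a).

## 4 Practical Recommendations

The statistic $\Lambda_n$ uses only baseline covariates, so it can be computed before unblinding. When it is small, the theory supports treating SBW, EB, IPW and augmentation as interchangeable.

When $\Lambda_n$ is not small but is well below $\sqrt n$, SBW is the natural choice for matching augmentation. The analyst should check that $1+\ell\ge0$, and otherwise use the truncated weights.

Agreement does not imply absence of bias. Least squares augmentation can have a bias of order $p/n$, which SBW then shares. Where this is a concern, Theorem 9 provides a weighted version of the bias-reduced analysis.

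## 5 Discussion

The equivalence between weighting and augmentation has two dimension thresholds. Below $\sqrt n$, all smooth calibration objectives give the same first-order analysis. The quadratic objective continues to do so for $p=o(n^{3/4})$, and no normalized outcome-free weighting extends this range.

These are worst-case thresholds, and particular covariate laws may allow more. The examples for Theorem 8(a) and (b) use tied event times. The lower bounds do not show that the factor $L_n$ is necessary when positivity fails. Finally, our results compare statistics. They transfer any limit law from one procedure to the other, but they do not supply a new variance estimator.

# Supplementary Material

## S1 Equivalence of the weighted score

Write $\operatorname{Rem}(\vartheta)=n\hat U_h(\vartheta)-n\hat U_{\rm unadj}(\vartheta)-\xi^\top\hat O(\vartheta)$.

**Roadmap.** Step 1 computes $\operatorname{Rem}$ exactly. Step 2 bounds linear and quadratic forms in the assignments. Step 3 reduces $\operatorname{Rem}$ to a quadratic form with decaying singular values. Step 4 proves Theorem 6.

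### Step 1: An exact remainder (proof of Proposition 5)

We use a form of Hardy's inequality. Its role in survival analysis goes back to Ritov and Wellner (1988) and Efron and Johnstone (1990).

Put $w_i=e^{\vartheta A_i}$ and $\|f\|_w^2=\sum_iw_if_i^2$. Build up the risk set one group of tied times at a time, starting with the latest. A mean minimizes squared deviations. Hence each new group increases the weighted sum of squares of $f$ about its risk-set mean by at least $\sum_{i\text{ new}}w_i\{f_i-(Mf)_i\}^2$. Summing over groups gives
$$\|f-Mf\|_w\le\|f\|_w,\qquad\|Mf\|_w\le2\|f\|_w.\tag{S1}$$

Let $u=M\xi$, $v_i=\sum_kM_{ik}\xi_k(A_k-R_i)$ and $D=R^{(h)}-R$. Then $|D_i|\le1$ and $v=(1+u)D$, including when a weighted risk set is empty. Substitution gives
$$\xi^\top\hat O=\sum_i\delta_i\{\xi_i(A_i-R_i)-v_i\},\qquad \operatorname{Rem}=\sum_i\delta_iD_i(u_i-\xi_i).\tag{S2}$$
Also $D_i=v_i-u_iD_i=\sum_kM_{ik}\xi_k(A_k-R_i^{(h)})$. Thus $|D|$ and $|v|$ are bounded coordinatewise by $M|\xi|$. By (S1),
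$$|\operatorname{Rem}|\le\frac{\|D\|_w\|u-\xi\|_w}{\min_iw_i}\le2e^{|\vartheta|}\|\xi\|^2,\qquad |\xi^\top\hat O|\le\sqrt n(1+2e^{|\vartheta|/2})\|\xi\|.$$
The second bound holds for every $\xi\in\mathbb R^n$, so it bounds $\|\hat O\|$. ∎

### Step 2: Moments of the assignments

Relabel subjects by a uniform random permutation within each stratum. This leaves the quantities to be bounded unchanged. Let $\mathcal F$ be generated by the relabeled records and the counts $n_{z1}$. By Condition 1, given $\mathcal F$, the treated sets are independent uniform subsets of the strata with these sizes.

To prove $O_p$ statements, we may restrict to the $\mathcal F$-event that $n_z\ge n/C_0$ and $|n_{z1}-\pi n_z|\le C_0\sqrt n$ for all $z$, with $C_0$ arbitrarily large and fixed. Write $\mathbb E_*$ and $\Pr_*$ for conditioning on $\mathcal F$. Constants $C$ may depend on $C_0$, $\pi$, $B$, $\kappa$ and the stratum probabilities. Put $\varepsilon_i=A_i-\pi$ and $\sigma^2=\pi(1-\pi)$.

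**Lemma S1.** For $\mathcal F$-measurable vectors $f$ and matrices $F$, and for $x>0$,
$$\mathbb E_*(f^\top\varepsilon)^2\le C\|f\|^2,\qquad \mathbb E_*(\varepsilon^\top F\varepsilon-\sigma^2\operatorname{tr}F)^2\le C\|F\|_F^2,$$
$$\mathbb E_*(f^\top\varepsilon)^4\le C\|f\|^4,\qquad {\Pr}_*(|f^\top\varepsilon|>x\|f\|)\le Cn^Ce^{-2x^2}.$$

*Proof.* Within a stratum, $\sum_i\varepsilon_i^r=O(n^{r/2})$ for $1\le r\le4$. By Newton's identities, the elementary symmetric polynomial of degree $r$ obeys the same bound. Exchangeability within strata and independence across strata then give
$$\Big|\mathbb E_*\prod_{i\in I}\varepsilon_i\Big|\le Cn^{-|I|/2},\qquad |I|\le4.$$
So $\mathbb E_*\varepsilon\varepsilon^\top$ has bounded absolute row sums, which proves the first bound.

Since $\varepsilon_i^2=\sigma^2+(1-2\pi)\varepsilon_i$, the first bound handles the diagonal of $F$. Consider next the second-moment matrix of $(\varepsilon_i\varepsilon_k)_{i<k}$. Each row has one bounded entry, $O(n)$ entries of size $O(n^{-1})$, and $O(n^2)$ entries of size $O(n^{-2})$. Its norm is therefore bounded, which proves the second bound. Taking $F=ff^\top$ gives the third.

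Finally, the assignments have the law of independent Bernoulli($\pi$) variables conditioned on their stratum totals. By Stirling's formula, the conditioning event has probability at least $n^{-C}/C$. Hoeffding's inequality gives the last bound. ∎

Let $\bar H=H+11^\top/n$. It projects onto the space $\mathcal V$ of vectors that are affine in $X$. For a matrix $Q$ put $\ell^Q=-\varepsilon\,(Q\varepsilon)/\sigma^2$, and let $\eta=H\varepsilon$.

**Lemma S2.** Under Conditions 1 and 2,
$$\|\eta\|^2+\|\ell\|^2=O_p(p),\qquad \|\eta^2\|^2+\|\ell-\ell^H\|^2=O_p(\Lambda_n).$$
In each arm, $\ell-\ell^H$ is the restriction of a vector in $\mathcal V$ of norm $O_p(\Lambda_n^{1/2})$.

*Proof.* Row $i$ of $H$ has squared norm $H_{ii}$, so Lemma S1 gives both bounds for $\eta$.

In arm 1, $\ell$ is the restriction of some $f\in\mathcal V$, and $\ell^H=-\eta/\pi$. The vector $1+\ell$ satisfies the balance equations, which read $\bar H(Af)=-\eta$. Hence
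$$\bar H\{A(f+\eta/\pi)\}=\bar H(\varepsilon\eta)/\pi,\qquad \|f+\eta/\pi\|\le\frac{\|\bar H(\varepsilon\eta)\|}{\pi\gamma_n}.$$
Coordinate $m$ of $\bar H(\varepsilon\eta)$ is $\varepsilon^\top F_m\varepsilon$, with $(F_m)_{ik}=\bar H_{mi}H_{ik}$. These matrices satisfy
$$\sum_m(\operatorname{tr}F_m)^2\le\Lambda_n,\qquad \sum_m\|F_m\|_F^2=\sum_i\bar H_{ii}H_{ii}\le2\Lambda_n.$$
Lemma S1 gives $\mathbb E_*\|\bar H(\varepsilon\eta)\|^2\le C\Lambda_n$. Arm 0 is symmetric. The bound for $\|\ell\|$ follows because $\Lambda_n\le p$. ∎

### Step 3: The remainder as a quadratic form

The observed ordering of times depends on the assignments. We therefore work with all $2n$ pairs $a=(i,j)$. Their potential times $t_a=\min(T^*_{ij},C_{ij},\tau)$ and event indicators $\delta_a$ are $\mathcal F$-measurable. Define
$$k_a=\#\{b:t_b\ge t_a\},\qquad \mathsf M_{ab}=\frac{\mathbf 1(t_b\ge t_a)}{k_a},\qquad \hat L=1+\log\frac{2n}{\min_ak_a}.$$
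The number $\min_ak_a$ is at least 1 and at least a Binomial$(n,\nu_n)$ variable. Chebyshev's inequality gives $\hat L=O_p(L_n)$.

**Lemma S3.** We have $\|\mathsf M\|\le2$ and $\|\mathsf M\|_F^2=\sum_a1/k_a\le\hat L$. The $r$th largest singular value of $\mathsf M$ is at most $C\hat L/r$.

*Proof.* The first bound is (S1) with unit masses. The second holds because the $m$th smallest $k_a$ is at least $\max(m,\min_ak_a)$.

For the third, fix $x\in(0,1]$. Let $m_1=\min_ak_a$, and let $m_{s+1}$ be the smallest value of $k_a$ exceeding $(1+x)m_s$. At most $2\hat L/x$ values are selected.

Note that $t_b\ge t_a$ exactly when $k_b\le k_a$. For a row $a$ with $m_s\le k_a\le(1+x)m_s$, write
$$\mathsf M_{ab}=\frac{\mathbf 1(k_b\le m_s)}{k_a}+\frac{\mathbf 1(m_s<k_b\le k_a)}{k_a}.$$
The first terms form a matrix of rank at most $2\hat L/x$. The second terms form a block-diagonal matrix. Its block $s$ has at most $xm_s$ indices and entries at most $1/m_s$, so its norm is at most $x$. Thus singular value $r+1$ is at most $2\hat L/r$ when $r\ge2\hat L$. For smaller $r$, use $\|\mathsf M\|\le2$. ∎

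Identify subject $i$ with the observed pair $(i,A_i)$. For $\xi\in\mathbb R^n$, let $\tilde\xi\in\mathbb R^{2n}$ be its extension by zero to unobserved pairs. Let $E_j$ be the coordinate projection onto pairs in arm $j$, and put
$$x_j=\mathsf ME_j\tilde\xi,\qquad y_j=\mathsf ME_j\tilde1,\qquad \bar y_j=\pi_j\mathsf ME_j1.$$
At observed pairs, the quantities of Step 1 are
$$R=\frac{e^\vartheta y_1}{e^\vartheta y_1+y_0},\qquad u=\frac{e^\vartheta x_1+x_0}{e^\vartheta y_1+y_0},\qquad v=\sum_jc_j(\vartheta,y)x_j,\tag{S3}$$
where $c_j(\vartheta,y)=(2j-1)e^\vartheta y_{1-j}/(e^\vartheta y_1+y_0)^2$. Define the $\mathcal F$-measurable matrix
$$K_\vartheta=\sum_j\operatorname{diag}\{\delta\,c_j(\vartheta,\bar y)\}\,\mathsf ME_j.$$

**Lemma S4.** Assume Condition 1. Let $Q$ be symmetric and $\mathcal F$-measurable, with $\|Q\|\le1$ and $\|Q\|_F^2\le d$, where $1\le d\le n$. Put
$$\omega^2=L_n+\sum_iQ_{ii}^2+\sum_i(\ell_i^Q)^2\mathbf 1(|\ell_i^Q|>1)+\|\xi-\ell^Q\|^2.$$
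The following hold uniformly over $\xi\in\mathbb R^n$ and $|\vartheta|\le B$.

- (i) If $1+\xi\ge0$, then $\operatorname{Rem}=-\tilde\xi^\top K_\vartheta\tilde\xi+O_p(\omega^2)=O_p\{L_n\log(ed)+\omega^2\}$.
- (ii) $|\xi^\top\hat O|+|\xi^\top\partial_\vartheta\hat O|=O_p\{\sqrt n\min(\omega,\|\xi\|)\}$.
- (iii) $\|\hat O\|_\infty=O_p(L_n)$.

*Proof.* **Part A: risk sets.** Each $y_{ja}-\bar y_{ja}$ is a linear form in $\varepsilon$ whose coefficient vector has squared norm at most $1/k_a$. Lemmas S1 and S3 give
$$\|y-\bar y\|^2=O_p(L_n).\tag{S4}$$
We have $\bar y_{0a}+\bar y_{1a}\ge\pi_*:=\min_j\pi_j$. By the fourth-moment bound, $\Pr_*(y_{0a}+y_{1a}<\pi_*/2)\le C/k_a^2$. Summed over the distinct values $k_a>m$, these probabilities total at most $C/m$. An observed pair with $k_a\le m$ has $y_{0a}+y_{1a}\ge1/m$. Hence
$$\max_{a\text{ observed}}(y_{0a}+y_{1a})^{-1}=O_p(1).\tag{S5}$$
It follows that $\max_k\sum_iM_{ik}=O_p(\sum_a1/k_a)$, which proves (iii).

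By (S5), the coefficients in (S3) and their $\vartheta$-derivatives are bounded, and are Lipschitz between $y$ and $\bar y$, with $O_p(1)$ constants.

**Part B: splitting the weights.** Let $f=(f_0,f_1)\in\mathbb R^{2n}$ be $\mathcal F$-measurable. Then
$$f^\top\tilde\ell^Q=(f_0-f_1)^\top Q\varepsilon-\varepsilon^\top\operatorname{diag}(f_1/\pi_1+f_0/\pi_0)\,Q\varepsilon.$$
Put $b_{(i,j)}=-(1-\pi_j)Q_{ii}$ and $\zeta=\tilde\ell^Q-b$. Subtracting $f^\top b$ centers the quadratic form as in Lemma S1. Therefore
$$\mathbb E_*\zeta\zeta^\top\preceq CI,\qquad \mathbb E_*\|\zeta\|^2\le Cd,\qquad \tilde\xi=\zeta+g\ \text{ with }\ \|g\|\le2\omega.\tag{S6}$$
Lemma S3 gives $\|x_j\|\le\|\mathsf ME_j\zeta\|+2\|g\|=O_p(\omega)$. So $u$, $v$ and $\partial_\vartheta v$ have norm $O_p(\omega)$. When $1+\xi\ge0$, so does $D=v-uD$.

**Part C: reduction to $K_\vartheta$.** Write $\xi=\xi'+\xi''$, where $\xi'=\ell^Q\mathbf 1(|\ell^Q|\le1)$. Then $\|\xi'\|_\infty\le1$ and $\|\xi''\|\le2\omega$.

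At observed pairs let $\bar v=\sum_jc_j(\vartheta,\bar y)x_j$. Then $\|D-\bar v\|=O_p(\omega)$. Since $D-\bar v=-uD+(v-\bar v)$, Cauchy–Schwarz and (S4) also give $\|D-\bar v\|_1=O_p(\omega^2)$. By (S2),
$$\Big|\operatorname{Rem}+\sum_i\delta_i\bar v_i\xi_i\Big|\le\|D\|\|u\|+\|D-\bar v\|_1+\|D-\bar v\|\|\xi''\|=O_p(\omega^2).$$
The sum on the left equals $\tilde\xi^\top K_\vartheta\tilde\xi$.

**Part D: bounding the quadratic form.** Both $K_\vartheta$ and $\partial_\vartheta K_\vartheta$ are sums of two matrices $F$, each obtained by multiplying $\mathsf M$ by bounded $\mathcal F$-measurable diagonal matrices. Each $F$ satisfies the bounds of Lemma S3 up to constants.

Take a singular value decomposition $F=\sum_r\mu_rf_rf_r'^\top$, and put $\alpha_r=\mathbb E_*\{(f_r^\top\zeta)^2+(f_r'^\top\zeta)^2\}$. By (S6), $\alpha_r\le C$ and $\sum_r\alpha_r\le Cd$. Thus
$$\mathbb E_*|\zeta^\top F\zeta|\le\sum_r\mu_r\alpha_r\le C\hat L\sum_{r\le d}\frac1r+\frac{C\hat L}{d}\sum_{r>d}\alpha_r\le C\hat L\log(ed).$$
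Also $\mathbb E_*\|(F+F^\top)\zeta\|^2\le C\hat L$. These bounds become uniform in $\vartheta$ through the inequality
$$\sup_{|\vartheta|\le B}\|G(\vartheta)\|\le\|G(0)\|+\int_{-B}^B\|G'(\vartheta)\|\,d\vartheta.\tag{S7}$$
Expanding $(\zeta+g)^\top K_\vartheta(\zeta+g)$ now proves (i).

**Part E: the linear term.** Use the first identity in (S2) and its derivative in $\vartheta$. The bound $O_p(\sqrt n\|\xi\|)$ follows from Part A and $\|x_j\|\le2\|\xi\|$.

For the other bound, the terms in $v$ are $O_p(\sqrt n\,\omega)$ by Part B. In the remaining terms, replacing $y$ by $\bar y$ costs at most
$$O_p(\|\zeta\|\|y-\bar y\|+\sqrt n\|g\|)=O_p(\sqrt n\,\omega).$$
What is left has the form $f_\vartheta^\top(\zeta+g)$, with $f_\vartheta$ being $\mathcal F$-measurable and $\|f_\vartheta\|+\|\partial_\vartheta f_\vartheta\|\le C\sqrt n$. Equations (S6) and (S7) complete the proof of (ii). ∎

### Step 4: Proof of Theorem 6

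Apply Lemma S4 with $Q=H$ and $d=p$. Since $x^2\mathbf 1(|x|>1)\le x^4$, Lemma S2 gives $\omega^2=O_p(L_n+\Lambda_n+\|\rho\|^2)$. Hence
$$\operatorname{Rem}=O_p\{L_n\log(ep)+\Lambda_n+\|\rho\|^2\}.$$
Proposition 5 and Lemma S2 also give $\operatorname{Rem}=O_p(p+\|\rho\|^2)$. Taking the smaller bound and substituting $\xi=\ell+\rho$ proves (1).

The term $\rho^\top\hat O$ is bounded using Proposition 5 or Lemma S4(iii). The table follows from Proposition 4, proved next. For its last row, use $r_n\le2p/n\le2\sqrt{\Lambda_n/n}$. ∎

## S2 The weighting schemes (proof of Proposition 4)

**Part (i).** Lemma S1, applied to each entry, gives
$$\mathbb E_*\|\bar H\operatorname{diag}(\varepsilon)\bar H\|_F^2\le C\sum_i\bar H_{ii}^2\le C\Lambda_n.$$
So $\Lambda_n=o_p(1)$ implies Condition 2. By Lemma S2 it also implies
$$\Lambda_n=O_p(1),\qquad\max_iH_{ii}=o_p(1),\qquad\|\eta\|_\infty=o_p(1).\tag{S8}$$
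The rest of this part uses only Conditions 1 and 2 and (S8).

We need an elementary fact. Suppose a convex function on an affine space has Hessian at least $cI$ on a ball of radius $r$, and its gradient at the center has norm $G<cr/2$. Then it has a unique minimizer, which lies within $2G/c$ of the center.

*Calibration.* Every $f\in\mathcal V$ satisfies $|f_i|\le\bar H_{ii}^{1/2}\|f\|$. Lemma S2 therefore gives $\|\ell\|_\infty=o_p(1)$ and $\|\ell^2\|=O_p(\Lambda_n^{1/2})$.

Let $P$ project onto the vectors that are affine in $X$ within each arm. Then $P\ell=\ell$, $P1=1$ and $P_{ii}\le\bar H_{ii}/\gamma_n$. The balance equations say that $P\rho=0$, so $\|\xi\|^2=\|\ell\|^2+\|\rho\|^2$. Thus SBW has $\rho=0$ whenever $1+\ell\ge0$.

For general $\phi$, set $\rho^*=-\frac12\phi'''(1)(I-P)\ell^2$. Then $\|\rho^*\|=O_p(\Lambda_n^{1/2})$ and $\|\rho^*\|_\infty=o_p(1)$. Taylor expansion gives, in Euclidean norm,
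$$\phi'(1+\ell+\rho^*)=\phi'(1)1+\ell+\rho^*+\tfrac12\phi'''(1)\ell^2+o_p(\Lambda_n^{1/2}).$$
The projection $I-P$ annihilates the sum of the explicit terms. On a small ball of fixed radius about $1+\ell+\rho^*$, all weights are positive and $\phi''\ge1/2$. The elementary fact gives existence and
$$\big\|\rho+\tfrac12\phi'''(1)(I-P)\ell^2\big\|=o_p(\Lambda_n^{1/2}).\tag{S9}$$

*IPW.* The fitted vector $\hat f=\operatorname{logit}\hat e-\operatorname{logit}\pi$ minimizes the logistic loss over the range of $H$. The gradient at $f$ is $H\{\operatorname{expit}(\operatorname{logit}\pi+f)-A\}$. At $f=\eta/\sigma^2$ its norm is at most $C\|\eta^2\|=O_p(\Lambda_n^{1/2})$. On any ball of fixed radius about this point, within the range of $H$, all coordinates are uniformly $o_p(1)$. The Hessian there is at least $\sigma^2I/2$ with probability tending to one.

Hence $\hat f$ exists and $\|\hat f-\eta/\sigma^2\|=O_p(\Lambda_n^{1/2})$. Since $\xi_i=-\varepsilon_i\hat f_i+O(\hat f_i^2)$, we obtain $\|\xi-\ell^H\|=O_p(\Lambda_n^{1/2})$. Lemma S2 then bounds $\rho$.

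**Part (ii).** If $\rho_i\ne0$, then $|\ell_i|>1$, and
$$\max(|\rho_i|,\rho_i^2)\le\ell_i^2\le16(\ell_i^H)^4+4(\ell_i-\ell_i^H)^2.$$
Sum over $i$ and apply Lemma S2.

**Part (iii).** Put $\mathbf w_i=(1,W_i^\top)^\top$ and $G_j=\sum_{A_i=j}\mathbf w_i\mathbf w_i^\top$. We first show that
$$\|G_j/n-\pi_jI\|=o_p(1).\tag{S10}$$
The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) has the following consequence. Let $G$ be a sum of independent positive semidefinite matrices of order $p+1$, each of norm at most $b$. Then
$$\Pr(\|G-\mathbb EG\|\ge x)\le2(p+1)\exp\Big\{-\frac{x^2}{2b\|\mathbb EG\|+2bx/3}\Big\}.$$
Given strata and assignments, the $\mathbf w_i$ are independent, and the conditional mean of $G_j/n$ is $\pi_jI+o_p(1)$. Under Condition 3(a), take $b=1+\kappa p$ to obtain (S10).

Under Condition 3(b), Minkowski's inequality gives $\mathbb E\|\mathbf w_i\|^8\le Cp^4$. Hence $\max_i\|\mathbf w_i\|^2=o_p(n)$. Take $b=n/\log^2n$ and $\Xi=\mathbb E\{\mathbf w\mathbf w^\top\mathbf 1(\|\mathbf w\|^2>b)\}$. Then
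$$\|\Xi\|\le C(p/b)^{1/2}\le Cn^{-1/8}\log n,\qquad\operatorname{tr}\Xi\le Cp^4/b^3\le C\log^6n,$$
so $\|\Xi\|_F\to0$.

Consider the matrix of inner products among the vectors with $\|\mathbf w_i\|^2>b$. Its diagonal is uniformly $o_p(n)$. Its off-diagonal part has expected squared Frobenius norm at most $n^2\|\Xi\|_F^2$. These vectors therefore contribute $o_p(n)$ to $G_j$ in spectral norm. Bernstein's inequality for the truncated vectors proves (S10).

Equation (S10) gives Condition 2 and
$$\bar H_{ii}=\{1+o_p(1)\}\|\mathbf w_i\|^2/n\quad\text{uniformly in }i.\tag{S11}$$
Hence $\Lambda_n=O_p(p^2/n)$.

It remains to show that $1+\ell\ge0$ under Condition 3(b). By symmetry, consider arm 1. There
$$\ell_i=\mathbf w_i^\top G_1^{-1}q,\qquad q=\sum_k(n_1/n-A_k)\mathbf w_k.$$
Since $q^\top(G_0+G_1)^{-1}q=\|\eta\|^2$, we have $\|q\|^2=O_p(np)$. Let $\lambda_{(i)}$ be $G_1^{-1}q$ with term $i$ deleted from both sums, or zero if the deleted matrix is singular. By (S10) and $\max_i\|\mathbf w_i\|^2=o_p(n)$, we have $\max_i\|\lambda_{(i)}\|=O_p(\sqrt{p/n})$. The Sherman–Morrison formula gives
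$$1+\ell_i=(1-P_{ii})(1+\mathbf w_i^\top\lambda_{(i)})+(n_1/n)P_{ii}.$$
Given strata and assignments, $\mathbf w_i$ is independent of $\lambda_{(i)}$. For each fixed $m$, the eighth-moment bound yields
$$\Pr\big\{\exists i:\ |\mathbf w_i^\top\lambda_{(i)}|>1,\ \|\lambda_{(i)}\|\le m\sqrt{p/n}\big\}\le Cm^8p^4/n^3\to0.$$
So $1+\ell\ge0$ with probability tending to one. ∎

## S3 Cox roots and leave-one-out weights

**Proof of Theorem 7.** Lemma S4(ii), with $\xi=\ell$ and $Q=H$, gives for every $B$
$$\sup_{|\vartheta|\le B}\{|\mathcal A_n(\vartheta)|+|\mathcal A_n'(\vartheta)|\}=O_p(r_n^{1/2}).$$
Since $|\partial_\vartheta\log\{R_i(1-R_i)\}|\le1$ whenever $0<R_i<1$,
$$-\hat U_{\rm unadj}'(\vartheta)\ge e^{-|\vartheta|}\hat\sigma^2_{\rm unadj}.\tag{S12}$$
Both adjusted estimating functions are continuous and nonincreasing. On bounded intervals they lie within $O_p(r_n^{1/2}+a_n)=o_p(1)$ of $\hat U_{\rm unadj}$. By (S12), they have roots with probability tending to one, and all these roots lie within $O_p(r_n^{1/2}+a_n)$ of $\hat\theta_{\rm unadj}$.

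Subtracting the two estimating equations and using Theorem 6 gives
$$\hat U_{\rm unadj}(\hat\theta_{\rm aug})-\hat U_{\rm unadj}(\hat\theta_h)=\mathcal A_n(\hat\theta_h)-\mathcal A_n(\hat\theta_{\rm unadj})+O_p(a_n)=O_p(a_n).$$
A second use of (S12) completes the proof. ∎

**Proof of Theorem 9.** Let $Q^\circ$ be $Q$ with its diagonal set to zero. Then $\|Q^\circ\|\le1$, $\|Q^\circ\|_F^2\le d$ and $\ell^\circ=\ell^{Q^\circ}$. Row $i$ of $Q^\circ$ has squared norm at most $Q_{ii}$. The tail bound in Lemma S1 and a union bound give $\|\ell^\circ\|_\infty=o_p(1)$.

Apply Lemma S4 to $Q^\circ$ and $\xi=\ell^\circ$. With probability tending to one, $\omega^2=L_n$, so part (i) gives the score bound. Part (ii) allows the proof of Theorem 7 to be repeated with $L_n\log(ed)/n$ in place of $r_n$ and $a_n$. The last assertion follows from (S11). ∎

## S4 Lower bounds (proof of Theorem 8)

### Step 1: The family of laws

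Let $S$ and $V$ be fair Bernoulli variables and let $\chi$ be uniform on $\{-1,1\}^p$, all independent. Put $X=\sqrt2S\chi$. Then $X$ has mean zero, identity covariance and $\|X\|^2=2pS$. Khintchine's inequality gives the eighth-moment bound.

For each arm choose a failure indicator $I_j\in\{S,1-S,V\}$ and a retention indicator $J_j\in\{1,S,1-S,V\}$ that is independent of $I_j$. Set
$$T_j^*=3-2I_j,\qquad C_j=\tfrac12+J_j,\qquad\tau=1.$$
These choices form $\mathcal P_p$ and have the stated properties. We realize all of them from the same $(A_i,S_i,V_i,\chi_i)$. Outcome-free weights are then the same under every member.

Let $N_j$ and $Y_j$ be the weighted numbers failing and at risk at time 1 in arm $j$, divided by $n$. Then
$$\hat U_h(\vartheta)=N_1-(N_0+N_1)\frac{e^\vartheta Y_1}{e^\vartheta Y_1+Y_0}.\tag{S13}$$
By Proposition 5, $\mathcal A_n(\vartheta)$ is the derivative of (S13) at $h=1$ in the direction $\ell$.

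**Lemma S5.** Let $p\to\infty$ and $p\log n=o(n)$, and put $t=p/n$. For each fixed function $f_i=f(S_i,V_i)$,
$$\frac1n\sum_{A_i=j}\ell_if_i=-(1-\pi_j)\{\mathbb E(f\mid S=1)-\mathbb Ef\}\,t+o_p(t).$$

This is an instance of the leverage bias studied by Lei and Ding (2021).

*Proof.* Take $j=1$, and include the $S_i,V_i$ in $\mathcal F$. Since $\ell$ sums to zero in each arm, assume $\mathbb Ef=0$. Then $\mathbb E(f\mathbf w)=0$, so (S10) gives $\|\bar Hf\|+\|\bar H(Af)\|=O_p(\sqrt p)$. By Lemma S2, replacing $\ell$ by $\ell^H$ changes the unnormalized sum by $O_p(\sqrt{p\Lambda_n})=o_p(p)$. Lemma S1 gives
$$\sum_iA_if_i\ell_i^H=-f^\top H\varepsilon-\pi^{-1}\varepsilon^\top\operatorname{diag}(f)H\varepsilon=-(1-\pi)\sum_if_iH_{ii}+O_p(\sqrt p).$$
Finally, (S11) gives $\sum_if_iH_{ii}=p\,\mathbb E(f\mid S=1)+o_p(p)$. ∎

### Step 2: Part (a) for the log-rank score

We find an inequality that every weighted score satisfies and the augmented score violates. Put
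$$m_{js}=\frac1n\sum_{A_i=j,\,S_i=s}h_i,\qquad m_j=m_{j0}+m_{j1},\qquad d_j=m_{j1}-m_{j0}.$$
We form three contrasts, using six laws in all.

- For $s=0,1$, take $J_1=1$, $I_0=V$ and $J_0=\mathbf 1(S=s)$. Let $\Delta_s$ be the score under $I_1=S$ minus the score under $I_1=1-S$.
- Take $J_0=J_1=1$ and $I_1=V$. Let $\Delta_*$ be the score under $I_0=1-S$ minus the score under $I_0=S$.

By (S13),
$$\Delta_s=\frac{m_{0s}d_1}{m_1+m_{0s}},\qquad\Delta_*=\frac{m_1d_0}{m_0+m_1},\qquad\Delta_1-\Delta_0=\frac{m_1d_0d_1}{(m_1+m_{00})(m_1+m_{01})}.\tag{S14}$$
All the contrasts vanish if $m_1=0$. Thus all nonnegative weights with $m_0+m_1\le2$ satisfy
$$|\Delta_1-\Delta_0|\ge\tfrac12|\Delta_1\Delta_*|.\tag{S15}$$

The augmented contrasts are the values of (S14) at $h=1$ plus their derivatives along $\ell$. At $h=1$ we have $m_{js}=\pi_j/2+O_p(n^{-1/2})$ and $d_j=O_p(n^{-1/2})=o_p(t)$. By Lemma S5, the derivative of $d_j$ is $-(1-\pi_j)t+o_p(t)$, and that of $m_{js}$ is $O_p(t)$. For positive constants $b_1,b_2$ depending only on $\pi$, it follows that
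$$\Delta_1^{\rm aug}=-b_1t+o_p(t),\qquad\Delta_*^{\rm aug}=-b_2t+o_p(t),$$
$$\Delta_1^{\rm aug}-\Delta_0^{\rm aug}=O_p(n^{-1}+tn^{-1/2})=o_p(t^2).$$
If all six differences $|\hat U_h-\hat U_{\rm aug}|$ are below $ct^2$, then (S15) forces $4c\ge b_1b_2/2+o_p(1)$. For $c<b_1b_2/8$, this event has probability tending to zero. A union bound over the six laws proves the first claim.

### Step 3: Part (a) for the Cox root

Use the four laws with $I_1=\mathbf 1(S=s)$ and $I_0=\mathbf 1(S=s')$, for $s,s'\in\{0,1\}$. Take $J_1=1$. Take $J_0=V$ if $\pi=1/2$, and $J_0=1$ otherwise. The unweighted ratio $\hat R=N_1/(N_0+N_1)$ then has the same limit $R_\infty\ne1/2$ under all four laws.

By (S13), a unique weighted root equals $\log(N_1/Y_1)-\log(N_0/Y_0)$. This is a function of $s$ plus a function of $s'$. Its contrast with coefficients $(2s-1)(2s'-1)$ is therefore zero, whatever the weights. The same holds for $\hat\theta_{\rm unadj}$, and for the derivative $\dot\theta$ of the root at $h=1$ along $\ell$. Lemma S5 gives
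$$\dot\theta=\Big\{-\frac{1-\pi}{\pi}(2s-1)+\frac{\pi}{1-\pi}(2s'-1)\Big\}t+o_p(t).$$

Implicit differentiation of (S13) gives $\mathcal A_n(\hat\theta_{\rm unadj})=(N_0+N_1)\hat R(1-\hat R)\dot\theta$. Solving the augmented equation,
$$\hat\theta_{\rm aug}-\hat\theta_{\rm unadj}=\log\frac{1+(1-\hat R)\dot\theta}{1-\hat R\dot\theta}=\dot\theta+(R_\infty-\tfrac12)\dot\theta^2+o_p(t^2).$$
The contrast of the four augmented roots is thus $-8(R_\infty-\frac12)t^2+o_p(t^2)$. For $c<2|R_\infty-\frac12|$, at least one of the four differences exceeds $ct^2$ with probability tending to one. This proves (a).

### Step 4: Part (b)

Take $I_1=S$, $I_0=V$ and $J_0=J_1=1$. Equation (S11) and the tail bound in Lemma S1 give (S8), so (S9) applies. Calibration fixes $Y_j=n_j/n$, which makes the log-rank score linear in the weights. Therefore
$$n(\hat U_h-\hat U_{\rm aug})=\frac{n_0}n\,f^\top\rho-\frac{n_1}n\sum_{A_i=0}\rho_i(V_i-\tfrac12),\qquad f=A(S-\tfrac12).$$
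The $V_i$ are independent of $\rho$, so the last sum is $O_p(\|\rho\|)=O_p(1)$. As in Lemma S5, $\|Pf\|=O_p(\sqrt p)$. By (S9),
$$f^\top\rho=-\tfrac12\phi'''(1)f^\top\ell^2+o_p(p).$$
Treated subjects with $S_i=0$ have $X_i=0$, so they share one value of $\ell_i$. That value is $O_p(p/n)$ by Lemma S5. Lemma S2, (S10) and Lemma S1 then give
$$f^\top\ell^2=\frac12\sum_iA_i\ell_i^2+o_p(p)=\frac{\|\eta\|^2}{2\pi}+o_p(p)=\frac{1-\pi}2\,p+o_p(p).$$
This proves (b).

### Step 5: Part (c)

The construction is motivated by the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970).

Let $\tau$ be the period of the sine function. Now let $V$ be uniform on $[0,\tau]$, and let $S$ be an independent fair Bernoulli variable. The covariates are
$$X^{(k)}=\sqrt2\{S\cos kV+(1-S)\sin kV\},\qquad k=1,\dots,p.$$
They are centered and orthonormal, and $\|X\|^2\le2p$.

A treated subject has observed time $V$ and event indicator $S$. This law arises from independent failure and censoring times, each with survival function $(1-v/\tau)^{1/2}$. Controls stay event-free and at risk through $\tau$.

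Since $p\le n^{1/4}$, Proposition 4 shows that SBW has $\xi=\ell$ with probability tending to one. Lemma S4(i) gives
$$n(\hat U_h-\hat U_{\rm aug})=-\tilde\ell^\top K_0\tilde\ell+O_p(1).$$
Every control is in every risk set, so $x_0=0$. With $\lambda=G_1^{-1}q$ as in Section S2, we get $\tilde\ell^\top K_0\tilde\ell=n\lambda^\top\hat\Gamma\lambda$, where
$$\hat\Gamma=\frac1{n^2}\sum_{i,k}A_iA_kS_i\hat\psi(V_i)\mathbf 1(V_k\ge V_i)\mathbf w_i\mathbf w_k^\top,\qquad\hat\psi(v)=\frac{1-\pi}{\{1-\pi n^{-1}\#(k:V_k<v)\}^2}.$$
Uniformly in $v$, $\hat\psi=\psi+O_p(n^{-1/2})$, where $\psi(v)=(1-\pi)/(1-\pi v/\tau)^2$.

Let $\Gamma=\mathbb E\{S\psi(V)\mathbf 1(V'\ge V)\mathbf w\mathbf w'^\top\}$, with primes marking an independent copy and the intercept indexed by 0. Bessel's inequality gives $\|\Gamma\|_F\le C$. After $\hat\psi$ is replaced by $\psi$, the entries of $\hat\Gamma$ are V-statistics with uniformly bounded kernels. Hence
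$$\|\hat\Gamma-\pi^2\Gamma\|_F+\sum_j\|G_j/n-\pi_jI\|_F=O_p(p/\sqrt n).$$
Since $\|q\|^2=O_p(np)$, it follows that $n\lambda^\top\hat\Gamma\lambda=q^\top\Gamma q/n+O_p(p^2/\sqrt n)$.

The intercept coordinate of $q$ is zero, and its other coordinates are $-\sum_i\varepsilon_i(X_i-\bar X)$. Lemma S1 now gives
$$\tilde\ell^\top K_0\tilde\ell=\pi(1-\pi)\sum_{k=1}^p\Gamma_{kk}+O_p(1).$$
Finally, $\int_0^\tau\psi=\tau$, and integration by parts yields
$$\Gamma_{kk}=\frac1{2\tau^2k}\int_0^\tau\psi(v)\cos kv\,(\cos kv-\sin kv-1)\,dv=\frac1{4\tau k}+O(k^{-2}).$$
This proves (c), with $c'=\pi(1-\pi)/(4\tau)$. ∎
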